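# Instance-Optimal Learning from Random Counter-examples in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of learning from random counter-examples (LRC), a learner proposes hypotheses from a concept class $H$ over a domain $X$, and a teacher answers each wrong proposal with one of its mistakes, chosen at random. Known algorithms need $O(\log|H|)$ counter-examples, or a number proportional to the Littlestone dimension. On a given instance these bounds can be far from the optimum, and the algorithms inspect the entire class.

We address both problems. We show that Bhatia's Randomized algorithm, which queries a sample from the posterior, is within a factor $5.5$ of the best learner on **every** instance. The competing learner may use improper queries and unlimited computation. We then show that this algorithm can be simulated in time polynomial in the numbers of examples and labels, **with no dependence on $|H|$**, given a weighted sampler for the prior. This gives polynomial-time, instance-optimal learners for exponentially large classes such as permutations, spanning trees and matroid bases. For worst-case targets, the same factor $5.5$ is attained in time polynomial in $|H|$ and $|X|$.

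## 1. Introduction

A model that is deployed before it is fully trained learns from the mistakes its users report. Angluin and Dohrn (2017) formalized this as the LRC model and showed that $\log_2|H|$ counter-examples suffice in expectation. Bhatia (2018) obtained $O(\log|H|)$ with two simpler algorithms. The Majority algorithm queries the hypothesis closest to the majority vote. The Randomized algorithm assumes a prior on the target and queries a sample from the posterior.

These algorithms are optimal in the sense that some instances require $\Omega(\log|H|)$ counter-examples. This says little about any particular instance. For example, the Majority algorithm can take about $\log_2|H|$ counter-examples where two suffice (Section 5). Finding the best learner for a given instance is a planning problem, because each query affects what the next answer can reveal.

There is also a computational obstacle. Both of Bhatia's algorithms spend $O(|H||X|)$ time per round, and $|H|$ is often exponential in $|X|$. Bhatia's paper ends by asking whether sampling can remove this cost, possibly at some loss in accuracy.

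We show that planning saves at most a constant factor, and that sampling removes the dependence on $|H|$ at an arbitrarily small loss. Our results are as follows.

- **Randomized learning algorithm:** For every class, example distribution and prior, its expected learning time is at most $5.5$ times that of any learner (Theorem 8). No proper learner can guarantee a factor below $2$.
- **Sampling learning algorithm:** Given a weighted sampler for the prior, the whole interaction of the Randomized algorithm can be reproduced within total variation distance $\delta$. The time is polynomial in $|X|$, the number of labels and $1/\delta$ (Theorem 17).
- **Minimax learning algorithm:** When there is no prior, a proper learner running in time polynomial in $|H|$ and $|X|$ is within a factor $5.5$ of the best worst-case learner (Theorem 19).

All results hold for non-binary concepts.

## 2. Related Work

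Equivalence queries were introduced by Angluin (1988). Against an adversarial teacher, the optimal number of counter-examples for deterministic improper learners is the Littlestone dimension $\mathrm{Ldim}(H)$ (Littlestone, 1988; Daniely et al., 2015). Under the randomized Gap Exponential Time Hypothesis, it cannot be approximated within any constant factor in polynomial time, even for explicitly listed classes (Manurangsi, 2023).

For proper LRC learning, Chase and Freitag (2020) and Chase, Freitag and Reyzin (2024) improved $O(\log|H|)$ to $O(\mathrm{Ldim}(H))$. Braverman et al. (2026) extended this bound to all symmetric teachers and proved it tight for the worst such teacher. It need not be tight for a given example distribution, and these algorithms compute Littlestone dimensions of subclasses. Theorem 19 implies the $O(\mathrm{Ldim}(H))$ bound for LRC in polynomial time. Głuch and Urbanke (2021) study a different setting, with improper queries and an unknown distribution.

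In passive learning, a posterior sample errs at most twice as often as the Bayes predictor (Haussler, Kearns and Schapire, 1994). That comparison relies on both predictors seeing the same data. When actions determine the data, posterior sampling can be far from optimal (Russo and Van Roy, 2018).

Several of our tools are borrowed. Lemma 4 is the symmetry argument of Angluin and Dohrn and of Bhatia. Weighting copies of a learner that guess where it errs comes from Ben-David, Pál and Shalev-Shwartz (2009). Exponential latent variables were used to remove normalizing factors from a likelihood by Caron and Doucet (2012), among others. Algorithm 2 is a particle method in the spirit of Gilks and Berzuini (2001), and its analysis uses the soft-covering argument of Han and Verdú (1993). The new ingredients are the comparison of two learners on one stream (Lemmas 6 and 7) and the proof that polynomially many particles suffice (Lemmas 13 to 15).

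## 3. Learning Models

The concept class $H$ consists of $n\ge2$ distinct functions from a set $X$ of $m$ examples, also called columns, to $\mathbb Z_{\ge0}$. A known distribution $\mathbb P$ gives positive probability to every column. The teacher holds a target $h^*\in H$.

In each round the learner queries a function $f:X\to\mathbb Z_{\ge0}$. If $f=h^*$, the teacher accepts and learning ends. Otherwise the teacher draws $x$ from $\mathbb P$ conditioned on $f(x)\ne h^*(x)$ and returns the counter-example $(x,h^*(x))$. The *learning time* is the number of counter-examples returned. A learner is *proper* if all its queries lie in $H$. Our algorithms are proper, but the learners we compare them with need not be.

If $h^*$ is drawn from a known prior $\mathbb Q$, let $\mathrm{OPT}(\mathbb Q)$ be the infimum of the expected learning time over all randomized learners. Let $\mathrm{OPT}$ be the infimum, over the same learners, of the expected learning time on the worst target. Both depend on $H$ and $\mathbb P$, and
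$$\mathrm{OPT}(\mathbb Q)\le\mathrm{OPT}\le\mathrm{Ldim}(H)\le\log_2 n .$$

As in Bhatia's PAC-LRC model, we also consider a teacher with *tolerance* $\epsilon>0$, who accepts exactly when the error of the query is less than $\epsilon$. We write $\mathrm{OPT}_\epsilon(\mathbb Q)$ for the corresponding optimum. Exact learning is the case $\epsilon=\min_x\mathbb P(x)$, and is assumed unless a tolerance is mentioned.

Running times count real arithmetic operations and draws of uniform or exponential random variables at unit cost.

## 4. Algorithmic Results

Section 4.1 fixes notation. Section 4.2 proves that the Randomized algorithm is instance optimal. Section 4.3 simulates it by sampling, and Section 4.4 treats worst-case targets.

### 4.1 Preliminaries

**Definition 1.** For functions $f,g$ on $X$, let $D(f,g)=\{x:f(x)\ne g(x)\}$ and $d(f,g)=\mathbb P(D(f,g))$. The function $d$ is a metric.

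**Definition 2.** Let $\mu_{h,c}(x,y)$ be the probability that a teacher with target $c$ answers the query $h$ with $(x,y)$. It equals $\mathbb P(x)/d(h,c)$ if $h$ is rejected and $y=c(x)\ne h(x)$, and is zero otherwise. The *history* $Z_t$ lists the first $t$ queries $h_i$ and their counter-examples $(x_i,y_i)$. By Bayes' rule, the posterior given $Z_t$ is
$$\mathbb Q_t(c)\ \propto\ \mathbb Q(c)\prod_{i\le t}\mu_{h_i,c}(x_i,y_i),\qquad \mathbb Q_0=\mathbb Q .$$

**Definition 3.** A *stream* is an infinite sequence of independent draws from $\mathbb P$. A teacher *uses the stream* by answering each rejected query with the next column of the stream on which that query is wrong. This produces exactly the distribution specified in Section 3.

### 4.2 Randomized Learning Algorithm

> **Algorithm 1: Randomized Learning Algorithm (Bhatia, 2018).**
> For $t=1,2,\dots$, draw $h_t\sim\mathbb Q_{t-1}$ and query it. Stop if it is accepted. Otherwise compute $\mathbb Q_t$.

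Let $N$ be its learning time. Every query is consistent with the earlier counter-examples, so $N\le\min(m,n-1)$.

We run Algorithm 1 and a competing learner $A$ on the same target and the same stream. Lemma 4 shows that no rule based on the history of Algorithm 1 predicts the label of its next counter-example more than half the time. The competitor has extra information, namely the counter-examples that it alone receives. Lemma 6 shows that these can be imitated without knowing the target, and Lemma 7 combines the two facts. The three lemmas allow Algorithm 1 any tolerance.

**Lemma 4.** *Condition on $Z_{t-1}$ and fix a function $f$. Then*
$$\Pr[h_t\text{ is rejected and }f(x_t)=y_t]\le\tfrac12\Pr[h_t\text{ is rejected}].$$

*Proof.* The hypotheses $h_t$ and $h^*$ are independent draws from $\mathbb Q_{t-1}$. Exchanging them changes neither the decision to reject nor the distribution of $x_t$. So, on rejection, the events $f(x_t)=h^*(x_t)$ and $f(x_t)=h_t(x_t)$ are equally likely. They are also disjoint. ∎

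For now let $A$ be deterministic. Its *state* is its list of counter-examples, which determines its query. It receives every column of the stream on which its current query is wrong.

**Definition 5.** Consider a round of Algorithm 1 with rejected query $h$, at whose start $A$ is in state $a$. The *hidden list* of the round consists of the columns that $A$ receives strictly before the column that ends the round. Note that $h$ is correct on all of them.

For any list of columns $G=(g_1,\dots,g_k)$, let $f_i$ be the query of $A$ after $(g_1,h(g_1)),\dots,(g_i,h(g_i))$ are appended to $a$. With the convention $0/0=0$, put
$$\gamma_{a,h}(G)=\prod_{i=1}^k\frac{\mathbb P(g_i)\,\mathbf 1[g_i\in D(f_{i-1},h)]}{d(f_{i-1},h)} .$$
This quantity does not depend on the target. For each $k$, its sum over all lists of length $k$ is at most $1$.

**Lemma 6.** *Given the target $c$, the rejected query $h$ and the state $a$, the probability that the round has hidden list $G$ and counter-example $(x,y)$ is at most $\gamma_{a,h}(G)\,\mu_{h,c}(x,y)$.*

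*Proof.* Suppose the outcome is possible, and let $w_i=\mathbb P(D(f_i,c)\cup D(h,c))$. Columns on which both learners are correct change nothing. The probability is therefore
$$\frac{\mathbb P(g_1)}{w_0}\cdots\frac{\mathbb P(g_k)}{w_{k-1}}\cdot\frac{\mathbb P(x)}{w_k}.$$
Each $g_i$ lies in $D(f_{i-1},h)$. Wherever $f_i$ and $h$ disagree, one of them is wrong, so $w_i\ge d(f_i,h)$. Finally, $w_k\ge d(h,c)$. ∎

**Lemma 7.** *Let $K'$ be the number of counter-examples that $A$ receives from the part of the stream used by Algorithm 1. Then*
$$\mathbb E\big[(5/3)^N\,16^{-K'}\big]\le1 .$$

*Proof.* Put $z=1/16$. Given $Z_t$ and lists $G_1,\dots,G_t$, we can replay $A$ without knowing the target. In round $j$, give it the columns of $G_j$ labeled by $h_j$. Then give it $(x_j,y_j)$ if its query disagrees with that pair. Let $a_j$ be its state after round $j$, and define
$$W_t=\sum_{G_1,\dots,G_t}z^{|a_t|}\prod_{j=1}^t\gamma_{a_{j-1},h_j}(G_j),\qquad W_0=1 .$$
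This is a function of $Z_t$ alone.

The queries of Algorithm 1 depend only on its history and its own coins. Multiplying Lemma 6 over the rounds shows that, given the target and the entire run of Algorithm 1, the hidden lists equal $G_1,\dots,G_N$ with probability at most $\prod_j\gamma_{a_{j-1},h_j}(G_j)$. Hence
$$\mathbb E\big[(5/3)^Nz^{K'}\big]\le\mathbb E\big[(5/3)^NW_N\big].\tag{1}$$

Now condition on $Z_{t-1}$ and on the rejection of $h_t$. Consider one term of $W_{t-1}$, and let $f$ be the query of $A$ in the corresponding state. Extending the term by the empty list multiplies it by $1$ if $f(x_t)=y_t$, and by $z$ otherwise. By Lemma 4, this factor has mean at most $(1+z)/2$. The extensions by lists of length $k\ge1$ together contribute a factor of at most $z^k$. Thus the conditional mean of $W_t$ is at most
$$\Big(\frac{1+z}2+\frac z{1-z}\Big)W_{t-1}=\frac{287}{480}\,W_{t-1}\le\frac35\,W_{t-1}.$$
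So $(5/3)^{\min(t,N)}W_{\min(t,N)}$ is a supermartingale starting at $1$. Since $N\le m$, the right side of (1) is at most $1$. ∎

**Theorem 8.** *For every $H$, $\mathbb P$ and $\mathbb Q$, Algorithm 1 satisfies*
$$\mathbb E N\le\frac{\ln16}{\ln(5/3)}\,\mathrm{OPT}(\mathbb Q)\le5.43\,\mathrm{OPT}(\mathbb Q).$$
*Moreover, if $K$ is the learning time of any learner on the same target and stream, then $\Pr[N\ge5.43K+u]\le(3/5)^u$ for all $u\ge0$.*

*Proof.* Apply Lemma 7 for each setting of the competitor's coins. Since $K'\le K$, we get $\mathbb E[(5/3)^N16^{-K}]\le1$. Jensen's inequality gives the first claim and Markov's inequality gives the second. ∎

**Corollary 9.** *With tolerance $\epsilon$, Algorithm 1 satisfies $\mathbb EN\le14\,\mathrm{OPT}_{\epsilon/11}(\mathbb Q)+3$.*

*Proof.* Let $A$ have learning time $J$ with tolerance $\epsilon/11$. We may assume that $A$ is deterministic and $\mathbb EJ<\infty$. Let $A_j$ follow $A$ for $j$ counter-examples and then repeat its query forever. Let $K'_j$ be its count in Lemma 7. Summing that lemma with weights $2^{-j-1}$ and keeping the term $j=J$ gives
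$$\mathbb E\big[(5/3)^N16^{-K'_J}2^{-J-1}\big]\le1 .$$
The final query of $A_J$ has error below $\epsilon/11$. Algorithm 1 uses a column of the stream only while its own query has error at least $\epsilon$. Summing the conditional error probabilities over these columns gives $\mathbb EK'_J\le\mathbb EJ+\mathbb EN/11$. By Jensen's inequality,
$$\big(\ln\tfrac53-\tfrac1{11}\ln16\big)\,\mathbb EN\le\ln32\cdot\mathbb EJ+\ln2 ,$$
which implies the claim. ∎

### 4.3 Sampling Learning Algorithm

We return to exact learning. Let $s\ge m$ be the number of pairs $(x,y)$ such that $h(x)=y$ for some $h\in H$. For binary classes $s\le2m$. All implied constants in this section are absolute.

**Definition 10.** A *weighted sampler* for $\mathbb Q$ takes a penalty $\phi(x,y)\in[0,\infty]$ for each of these $s$ pairs. It returns $c\in H$ with probability proportional to
$$\mathbb Q(c)\exp\Big(-\sum_x\phi(x,c(x))\Big),$$
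provided these weights are not all zero.

Write $d_i(c)=d(h_i,c)$. On the hypotheses consistent with $Z_t$, the posterior is proportional to $\mathbb Q(c)/\prod_{i\le t}d_i(c)$. The sampler cannot produce this distribution directly, because $1/d_i(c)$ is not a product over columns. We therefore add latent variables.

**Definition 11.** A *clock vector* for a consistent hypothesis $c$ is a vector $\tau=(\tau_1,\dots,\tau_t)$ of independent exponential variables with rates $d_i(c)$. Its density is $p_c(\tau)=\prod_id_i(c)e^{-\tau_id_i(c)}$. Let $p=\sum_c\mathbb Q_t(c)p_c$ and
$$\mathbb Q_t(c\mid\tau)=\mathbb Q_t(c)\,p_c(\tau)/p(\tau).$$

The factors $d_i(c)$ cancel, so $\mathbb Q_t(c\mid\tau)$ is proportional to $\mathbb Q(c)\exp(-\sum_i\tau_id_i(c))$ on consistent hypotheses. We use this formula for $\tau=0$ as well. One call to the sampler draws from this distribution: set $\phi(x_i,y)=\infty$ for $y\ne y_i$, and otherwise set
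$$\phi(x,y)=\mathbb P(x)\sum_{i:\,h_i(x)\ne y}\tau_i .$$

The posterior is thus a mixture of distributions that we can sample. Our algorithm keeps $M$ of its components.

> **Algorithm 2: Sampling Learning Algorithm (parameters $M$ and $B$).**
> Keep a list of $M$ clock vectors, initially of length zero. After $t$ counter-examples, let $\hat{\mathbb Q}_t$ be the average of $\mathbb Q_t(\cdot\mid\tau)$ over the list. For $t=1,2,\dots$:
> 1. Query $h_t\sim\hat{\mathbb Q}_{t-1}$. Stop if it is accepted. Otherwise receive $(x_t,y_t)$.
> 2. Repeatedly draw $g\sim\hat{\mathbb Q}_{t-1}$ and keep it with probability $\mu_{h_t,g}(x_t,y_t)$, until $M$ draws are kept.
> 3. For each kept $g$, draw a fresh clock vector of length $t$ from $p_g$. These form the new list.
>
> If step 2 has not finished after $B$ draws, take the new list to consist of zero vectors.

Clock vectors have up to $m$ coordinates, so one might expect to need exponentially many of them. The key point is that later rounds nearly determine the earlier distances $d_i$. Lemma 13 shows that the target approximately satisfies a triangular system of equations in these distances. Lemma 14 shows that this system has only polynomially many essentially different solutions. Lemma 15 concludes that the clocks reveal only $O(\log m)$ further bits about the target, and Lemma 16 turns this into an error bound.

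**Definition 12.** Fix $Z_t$ with $1\le t\le m$ and a consistent $c$, and abbreviate $d_i=d_i(c)$. For $i<j\le t$, let
$$d_{ij}=d(h_i,h_j),\qquad\sigma_{ij}=\mathbf 1[h_i(x_j)\ne y_j]-\mathbf 1[h_i(x_j)\ne h_j(x_j)],\qquad e_{ij}=\sigma_{ij}-\frac{d_i-d_{ij}}{d_j}.$$
The numbers $d_{ij}$ and $\sigma_{ij}$ depend only on the history. The triangle inequality gives $|d_i-d_{ij}|\le d_j$, so $|e_{ij}|\le2$.

Let $r$ be the largest integer power of two not exceeding $\min_id_i$. Put
$$u_i=\frac r{d_i},\qquad V=1+\Big\lceil\sum_{j\le t}u_j^2\Big\rceil,\qquad R_i=V-\sum_{j\le i}u_j^2,\qquad S_{ij}=\sum_{i<l\le j}u_le_{il}.$$
The *deviation* of $c$ is
$$\mathrm{dev}(c)=\sum_{i\le t}\frac{u_i^2S_{it}^2}{R_i^2}.$$

Every positive distance lies in $[\mathbb P(x),m\mathbb P(x)]$ for some column $x$. So $r$ belongs to a fixed set of at most $m^2$ values. Also $V\in\{2,\dots,m+1\}$. Since $R_{i-1}-R_i=u_i^2\le1\le R_i$, we have $R_{i-1}\le2R_i$, and comparison with integrals gives
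$$\sum_{i\le j}\frac{u_i^2}{R_i^2}\le\frac4{R_j},\qquad\sum_{i\le j}\frac{u_i^2}{R_i^{3/2}}\le\frac6{\sqrt{R_j}},\qquad\sum_{i\le j}\frac{u_i^2}{R_i}\le2\ln V.\tag{2}$$

**Lemma 13.** *Fix $1\le t\le m$ and $\theta\in(0,1)$. In a run of Algorithm 1,*
$$\Pr\big[N\ge t\text{ and }\mathrm{dev}(h^*)>64\ln(m+1)+576\ln(m^3/\theta)\big]\le\theta .$$

*Proof.* Condition on $h^*=c$. Since $c$ and $h_j$ agree outside $D(h_j,c)$,
$$d_i-d_{ij}=\sum_{x\in D(h_j,c)}\mathbb P(x)\big(\mathbf 1[h_i(x)\ne c(x)]-\mathbf 1[h_i(x)\ne h_j(x)]\big).$$
Hence $e_{ij}$ has mean zero given $Z_{j-1}$ and $h_j$.

The values of $r$ and $V$ depend on the whole history, so we first fix them arbitrarily and define $u_j$, $R_j$ and $S_{ij}$ from the fixed values. Freeze the process just before the first round $j$ in which $h_j=c$, $u_j>1$ or $R_j<1$. These conditions are decided before $x_j$ is drawn, and (2) holds until the process is frozen. Let
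$$Y_j=\sum_{i\le j}\frac{u_i^2}{R_i^2}\Big(1+\sqrt{R_j/R_i}\Big)S_{ij}^2,\qquad F_j=\sum_{i<j}\frac{u_i^2S_{i,j-1}^2}{R_i^{5/2}}.$$
Expanding $S_{ij}=S_{i,j-1}+u_je_{ij}$ and using the first bound in (2) gives
$$Y_j-Y_{j-1}\le-\big(\sqrt{R_{j-1}}-\sqrt{R_j}\big)F_j+\xi_j+\frac{32u_j^2}{R_j},$$
where
$$\xi_j=2u_j\sum_{i<j}\frac{u_i^2}{R_i^2}\Big(1+\sqrt{R_j/R_i}\Big)S_{i,j-1}e_{ij}.$$
The variable $\xi_j$ has conditional mean zero. By Cauchy–Schwarz and (2),
$$\xi_j^2\le64u_j^2F_j\sum_{i<j}\frac{u_i^2}{R_i^{3/2}}\le\frac{384\,u_j^2F_j}{\sqrt{R_j}} .$$
With $\alpha=1/576$, Hoeffding's lemma bounds the conditional mean of $e^{\alpha\xi_j}$ by $\exp\big(\alpha u_j^2F_j/(3\sqrt{R_j})\big)$. Since $\sqrt{R_{j-1}}-\sqrt{R_j}\ge u_j^2/(3\sqrt{R_j})$, the process
$$\exp\Big(\alpha Y_j-32\alpha\sum_{l\le j}u_l^2/R_l\Big)$$
is a supermartingale starting at $1$. By Markov's inequality and (2), $Y_t\le64\ln V+576\ln(m^3/\theta)$ except with probability $\theta/m^3$.

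Take a union bound over the at most $m^3$ pairs $(r,V)$. If $N\ge t$, then for the pair in Definition 12 the process is not frozen in the first $t$ rounds, and $\mathrm{dev}(c)\le Y_t$. ∎

**Lemma 14.** *Fix $Z_t$ and $L\ge\ln(2m)$. The consistent hypotheses with deviation at most $L$ can be divided into $e^{O(L)}$ groups, each with a center $c^\circ$, so that every member $c$ of a group satisfies*
$$\frac16\le\frac{d_i(c)}{d_i(c^\circ)}\le6\quad\text{for all }i,\qquad\sum_{i\le t}\ln^2\frac{d_i(c)}{d_i(c^\circ)}=O(L).$$

*Proof.* First divide these hypotheses into at most $m^3$ classes according to $r$ and the first index $k$ minimizing $d_k$. Fix one class. Its members satisfy $r\le d_k<2r$ and $r+d_{ik}\le r+d_i+d_k\le3d_i$. So $d_i$ lies in the interval
$$I_i=\Big[\max\Big(\frac{r+d_{ik}}3,\ d_{ik}-2r\Big),\ d_{ik}+2r\Big].$$
This interval has length at most $4r$, and its endpoints have ratio at most $6$.

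We estimate $d_i$ from the later clocks. Fix any $\hat d_t\in I_t$. For $i<t$, let $\hat d_i$ be the point of $I_i$ nearest to
$$\frac{\sum_{j>i}(\tau_j^2d_{ij}+2\tau_j\sigma_{ij})}{\sum_{j>i}\tau_j^2}.\tag{3}$$
As $\hat d_i$ depends on $\tau$ only through $\tau_{i+1},\dots,\tau_t$, the function $q(\tau)=\prod_i\hat d_ie^{-\hat d_i\tau_i}$ is a probability density. It is the same for the whole class.

Let $c$ be in the class and $\tau\sim p_c$. Write $\tau_j=E_j/d_j$, where the $E_j$ are independent standard exponential variables. Then (3) equals $d_i+rU_i/T_i$, where
$$U_i=\sum_{j>i}u_j\Big(2E_j\sigma_{ij}-E_j^2\,\frac{d_i-d_{ij}}{d_j}\Big),\qquad T_i=\sum_{j>i}u_j^2E_j^2 .$$
Put $v_i=\sum_{j>i}u_j^2$, so that $R_i<v_i+2$. Using $\mathbb EE_j^2=2$, independence and $u_j\le1$, we find
$$\mathbb EU_i=2S_{it},\qquad\operatorname{Var}U_i\le56v_i,\qquad\mathbb ET_i=2v_i,\qquad\operatorname{Var}T_i\le20v_i .$$
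Projection onto $I_i$ does not increase the distance to $d_i$, and leaves it at most $4r$. If $v_i\ge1$, Chebyshev's inequality gives $\Pr[T_i<v_i]\le20/v_i$. Therefore
$$\mathbb E(\hat d_i-d_i)^2\le r^2\,\frac{4S_{it}^2+56v_i}{v_i^2}+\frac{320r^2}{v_i}=O\Big(r^2\Big(\frac{S_{it}^2}{R_i^2}+\frac1{R_i}\Big)\Big).$$
The final bound also holds if $v_i<1$, since then $R_i<3$.

The Kullback–Leibler divergence between exponential distributions with rates $d_i$ and $\hat d_i$ is $\hat d_i/d_i-1-\ln(\hat d_i/d_i)$. This is $O((\hat d_i-d_i)^2/d_i^2)$, because the ratio lies in $[1/6,6]$. By the chain rule and (2), there is an absolute constant $C_1$ such that
$$\mathrm{KL}(p_c\,\|\,q)=O\Big(\mathrm{dev}(c)+\sum_i\frac{u_i^2}{R_i}\Big)\le C_1L.\tag{4}$$

For $c,c'$ in the class, put $\ell_i=\ln(d_i(c)/d_i(c'))$. Since $|\ell_i|\le\ln6$,
$$\int\sqrt{p_cp_{c'}}=\prod_i\frac1{\cosh(\ell_i/2)}\le\exp\Big(-\frac1{10}\sum_i\ell_i^2\Big).$$
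Let $J=\lceil4e^{2C_1L}\rceil+1$, and call $c,c'$ *separated* if $\sum_i\ell_i^2\ge10\ln(2J)$.

Suppose the class has $J$ pairwise separated members. Choose one uniformly and observe its clock vector. By the last display and a union bound, maximum likelihood identifies it with probability at least $1/2$. By Fano's inequality, the mutual information between the choice and the clock vector is at least $\frac12\ln J-\ln2>C_1L$. But this mutual information is at most the average of $\mathrm{KL}(p_c\|q)$, which contradicts (4).

So a maximal pairwise separated subset of the class has fewer than $J$ members. Take these as centers, and assign each hypothesis to a center from which it is not separated. ∎

**Lemma 15.** *There is an absolute constant $C$ with the following property. Fix $1\le t\le m$ and $\theta\in(0,\frac12]$, and put $\Lambda=(m/\theta)^C$. Run Algorithm 1, and if $N\ge t$, draw a clock vector $\tau$ for $h^*$ and $Z_t$. Then*
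$$\Pr\big[N\ge t\text{ and }\mathbb Q_t(h^*\mid\tau)>\Lambda\,\mathbb Q_t(h^*)\big]\le3\theta .$$

*Proof.* Let $L=O(\ln(m/\theta))$ be the threshold in Lemma 13. Condition on $Z_t$ and form the groups of Lemma 14. For a member $c$ with center $c^\circ$, put $\rho_i=d_i(c^\circ)/d_i(c)$. Direct integration gives
$$\mathbb E_{\tau\sim p_c}\Big(\frac{p_c(\tau)}{p_{c^\circ}(\tau)}\Big)^{1/10}=\prod_i\frac{\rho_i^{-1/10}}{1+(1-\rho_i)/10}.$$
The logarithm of each factor is smooth on $[1/6,6]$, and vanishes together with its derivative at $\rho_i=1$. It is therefore $O(\ln^2\rho_i)$, and the product is $e^{O(L)}$. By Markov's inequality, $p_c(\tau)\le e^{O(L)}\theta^{-10}p_{c^\circ}(\tau)$ except with probability $\theta$.

Let $p^\circ$ be the sum of the densities of all centers. Its integral is $e^{O(L)}$. Given only $Z_t$, the vector $\tau$ has density $p$. So Markov's inequality also gives $p^\circ(\tau)\le e^{O(L)}\theta^{-1}p(\tau)$ except with probability $\theta$.

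Outside these two events and the event of Lemma 13,
$$\frac{\mathbb Q_t(h^*\mid\tau)}{\mathbb Q_t(h^*)}=\frac{p_{h^*}(\tau)}{p(\tau)}\le e^{O(L)}\theta^{-11}\le\Lambda .\qquad∎$$

To analyze Algorithm 2, we use a *hybrid process*. Its queries are those of Algorithm 1, while the list of clock vectors is updated by steps 2 and 3 with no limit on the number of draws. If no draw can be kept, the new list consists of zero vectors. Given the history, the list is independent of the target.

**Lemma 16.** *Let $M\ge\Lambda/\theta^2$. In the hybrid process, for $0\le t\le m$,*
$$\mathbb E\big[\mathrm{TV}(\hat{\mathbb Q}_t,\mathbb Q_t)\,\mathbf 1[N\ge t]\big]\le7t\theta ,$$
*where $\mathrm{TV}$ is total variation distance.*

*Proof.* We track an unnormalized version of $\hat{\mathbb Q}_t$, so that errors add from round to round. Let
$$b_t=\sum_c\mathbb Q_{t-1}(c)\mu_{h_t,c}(x_t,y_t),$$
and define $\hat b_t$ in the same way from $\hat{\mathbb Q}_{t-1}$. Put $\kappa_t=\prod_{j\le t}\hat b_j/b_j$ and $\nu_t=\kappa_t\hat{\mathbb Q}_t$. Since $|\kappa_t-1|\le\|\nu_t-\mathbb Q_t\|_1$, we have $\mathrm{TV}(\hat{\mathbb Q}_t,\mathbb Q_t)\le\|\nu_t-\mathbb Q_t\|_1$. Let
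$$\Delta_t=\mathbb E\big[\|\nu_t-\mathbb Q_t\|_1\mathbf 1[N\ge t]\big].$$
As $\Delta_0=0$, it suffices to prove $\Delta_t\le\Delta_{t-1}+7\theta$.

Define $\nu^+(c)=\nu_{t-1}(c)\mu_{h_t,c}(x_t,y_t)/b_t$. This measure has mass $\kappa_t$, and the same linear map takes $\mathbb Q_{t-1}$ to $\mathbb Q_t$. The answer $(x_t,y_t)$ has conditional probability $b_t$, and $\sum_{x,y}\mu_{h_t,c}(x,y)\le1$. Averaging over the answer therefore gives
$$\mathbb E\big[\|\nu^+-\mathbb Q_t\|_1\mathbf 1[N\ge t]\big]\le\Delta_{t-1},\qquad\mathbb E\big[\kappa_t\mathbf 1[N\ge t]\big]\le1,\tag{5}$$
where the second bound follows by induction.

Now condition on everything before step 2. If $\kappa_t=0$, then $\nu_t=\nu^+$ and no further error arises. Otherwise, the kept hypotheses $g_1,\dots,g_M$ are independent draws from $\nu^+/\kappa_t$. Let $\tau^1,\dots,\tau^M$ be their clock vectors. Put $\omega=\min(\nu^+,\mathbb Q_t)$, and define
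$$\psi_\tau(c)=\mathbb Q_t(c\mid\tau)\,\mathbf 1\big[\mathbb Q_t(c\mid\tau)\le\Lambda\mathbb Q_t(c)\big],\qquad\nu'=\frac{\kappa_t}M\sum_{k=1}^M\frac{\omega(g_k)}{\nu^+(g_k)}\,\psi_{\tau^k}.$$
Then $\nu'\le\nu_t$ pointwise. Since $\omega\le\mathbb Q_t$, the mean $\bar\nu$ of $\nu'$ satisfies
$$\bar\nu(c)=\sum_g\omega(g)\int p_g(\tau)\psi_\tau(c)\,d\tau\le\mathbb Q_t(c),\qquad\|\bar\nu\|_1\ge\|\omega\|_1-\beta ,$$
where $\beta$ is the probability, given $Z_t$, of the event in Lemma 15. Moreover,
$$\operatorname{Var}\nu'(c)\le\frac{\kappa_t}M\,\Lambda\mathbb Q_t(c)\,\bar\nu(c)\le\frac{\kappa_t\Lambda}M\,\mathbb Q_t(c)^2 .$$
Applying the triangle inequality through $\nu'$ and $\bar\nu$ gives
$$\begin{aligned}\mathbb E\|\nu_t-\mathbb Q_t\|_1&\le(\kappa_t-\|\bar\nu\|_1)+\sqrt{\kappa_t\Lambda/M}+(1-\|\bar\nu\|_1)\\&\le\|\nu^+-\mathbb Q_t\|_1+2\beta+\theta\sqrt{\kappa_t}.\end{aligned}$$
Here we used $\kappa_t+1-2\|\omega\|_1=\|\nu^+-\mathbb Q_t\|_1$. Taking expectations, (5), Lemma 15 and Jensen's inequality give $\Delta_t\le\Delta_{t-1}+6\theta+\theta$. ∎

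**Theorem 17.** *For every $\delta\in(0,1)$, the parameters of Algorithm 2 can be chosen so that, for all $H$, $\mathbb P$ and $\mathbb Q$:*

1. *it uses $\mathrm{poly}(s,1/\delta)$ operations and calls to the weighted sampler;*
2. *the joint distribution of its target and interaction is within total variation distance $\delta/m$ of that of Algorithm 1;*
3. *its expected learning time is at most $5.43\,\mathrm{OPT}(\mathbb Q)+\delta$.*

*Proof.* Take $\theta=\delta/(32m^3)$, $M=\lceil\Lambda/\theta^2\rceil$ and $B=\lceil Ms/\theta^2\rceil$. Every call to the sampler gives the target positive weight and returns a consistent hypothesis. So there are at most $m$ counter-examples, and the first claim follows.

Couple Algorithm 2 with the hybrid process. They separate only if they draw different queries, or if step 2 needs more than $B$ draws. By Lemma 16, the first event contributes at most $7m\theta$ per round.

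For the second event, note that there are at most $s$ possible counter-examples. Those with $\hat b_t<\theta/s$ have total probability at most $\theta$ when the target is drawn from $\hat{\mathbb Q}_{t-1}$. By Lemma 16, one of them occurs in round $t$ of the hybrid process with probability at most $\theta+7m\theta$. For any other counter-example, step 2 needs at most $Ms/\theta$ draws in expectation, and so needs more than $B$ with probability at most $\theta$.

The total probability of separation is at most $(m+1)(14m+2)\theta\le\delta/m$. This proves the second claim. The third follows from Theorem 8, because the learning time never exceeds $m$. ∎

We illustrate the theorem with two known samplers. Given non-negative rational weights on the elements, one can sample the following objects with probability proportional to the product of their weights:

- a perfect matching of a bipartite graph (Jerrum, Sinclair and Vigoda, 2004);
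- a basis of a matroid given by an independence oracle (Anari et al., 2019).

In both cases, total variation error $\eta$ takes time polynomial in the input length and $1/\eta$.

**Corollary 18.** *Let $H$ be the class of permutations of $X$, or the class of indicator functions of the bases of a matroid on $X$, such as the spanning trees of a graph. Let $\mathbb Q$ be uniform. For every $\mathbb P$, a proper learner running in time $\mathrm{poly}(m,1/\delta)$ has expected learning time at most $5.43\,\mathrm{OPT}(\mathbb Q)+\delta$.*

*Proof.* Finite penalties translate into element weights, and infinite ones into deletions or contractions. It remains to bound the bit length of the weights.

A clock vector drawn for $g$ gives $g$ the total penalty $\sum_i\tau_id_i(g)$. This is a sum of at most $m$ standard exponential variables, so it is at most $m\ln(m/\eta)$ except with probability $\eta$. In that case, replacing every penalty above $m\ln(m/\eta)+\ln(n/\eta)$ by $\infty$ changes the sampled distribution by at most $\eta$. Since $\ln n\le s\le2m^2$, the remaining weights can be rounded to polynomial bit length with a further error of $O(\eta)$.

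If a call fails, use any consistent hypothesis, which can be found in polynomial time. The learning time then remains at most $m$. Apply Theorem 17 with $\delta/2$, and take $\eta$ to be a sufficiently small inverse polynomial. ∎

### 4.4 Minimax Learning Algorithm

When no prior is given, the learner can construct suitable priors by multiplicative weights. It does so by simulating the teacher, before making any real query.

> **Algorithm 3: Minimax Learning Algorithm.**
> Let $T=\lceil10^4\,n\ln n\rceil$, and give every hypothesis weight $1$. For $j=1,\dots,T$:
> 1. Let $\mathbb Q^{(j)}$ be proportional to the current weights.
> 2. For each $c\in H$, simulate Algorithm 1 with prior $\mathbb Q^{(j)}$ and target $c$. Let $N_j(c)$ be its learning time, and multiply the weight of $c$ by $1+N_j(c)/(100n)$.
>
> Choose $j$ uniformly, and run Algorithm 1 with prior $\mathbb Q^{(j)}$ against the real teacher.

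**Theorem 19.** *Algorithm 3 is proper and runs in time polynomial in $n$ and $m$. For every $H$, $\mathbb P$ and target, its expected learning time is at most $5.5\,\mathrm{OPT}$.*

*Proof.* There are $Tn$ simulations, each with at most $n$ rounds of cost $O(nm)$.

Fix a target $c$, and compare its final weight with the total weight. Using $u\ln1.01\le\ln(1+u/100)\le u/100$ for $u\in[0,1]$, we obtain
$$\frac{\ln1.01}n\sum_jN_j(c)\le\ln n+\frac1{100n}\sum_j\sum_{c'}\mathbb Q^{(j)}(c')N_j(c').$$
Given $\mathbb Q^{(j)}$, the inner sum has mean at most $5.43\,\mathrm{OPT}$ by Theorem 8. The expected learning time on $c$ is therefore
$$\frac1T\sum_j\mathbb EN_j(c)\le5.46\,\mathrm{OPT}+0.011 .$$
Finally, $\mathrm{OPT}\ge1/2$, because a first query can be correct for only one of two distinct targets. ∎

## 5. Separating Examples

Three examples show the limits of Theorem 8 and of some simpler rules.

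**A factor of 2 is necessary for proper learners.** Let $H$ be the $n\times n$ identity matrix, with $\mathbb P$ and $\mathbb Q$ uniform. The all-zero query identifies the target with one counter-example. A wrong proper query reveals the target with probability $1/2$, and otherwise rules out only itself. So any proper learner receives more than $j$ counter-examples with probability at least $2^{-j}(1-(j+1)/n)$. Summing over $j\ge0$ gives an expected learning time of at least $2-4/n$.

**The Majority algorithm is not instance optimal.** Let $H$ consist of the all-zero row and groups $H_1,\dots,H_k$ with $|H_j|=2^{k-j+1}$. Column $a_j$ is the indicator of $H_j$. Column $b_j$ takes distinct positive values on $H_j$ and is zero elsewhere. Let $\mathbb P(a_j)=2\mathbb P(b_j)$.

Querying the zero row reveals the target's group, and one more counter-example reveals the target. Hence $\mathrm{OPT}\le2$. Now let the target be the zero row. In round $j$, the group $H_j$ is a strict majority of the consistent hypotheses. With ties broken towards the smaller label, the majority vote is $1$ on $a_j$ and $0$ elsewhere. The closest hypotheses are those in $H_j$, and the counter-example eliminates only $H_j$. The learning time is $k=\log_2(n+1)-1$.

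**The factors $1/d(h_i,c)$ cannot be dropped.** Consider the rule that samples from the prior restricted to the consistent hypotheses. Let $H=\{c_1,\dots,c_k,g_1,\dots,g_k\}$, with the uniform prior. Column $a_i$ is $1$ on $c_i$ and on every $g_j$. Column $b_i$ is $1$ on $g_i$. All other entries are zero. Give each $a_i$ weight $1$ and each $b_i$ weight $k^3$, and normalize to obtain $\mathbb P$.

Here $\mathrm{OPT}\le3$. Query the zero function first. An answer $b_i$ identifies the target. After an answer $a_i$, query $c_i$, and if this fails, query the indicator of $\{a_1,\dots,a_k\}$.

Under the rule above, with probability $(k-1)/(8k)$ the target is some $c_i$, the first query is another $c_j$, and the counter-example is $a_i$. All of $g_1,\dots,g_k$ then remain consistent. Each query $g_j$ eliminates only itself, except with probability at most $1/k^2$. The expected learning time is therefore $\Omega(n)$.

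## 6. Discussion

With an adversarial teacher, the optimal learning time of an explicitly listed class is believed to be hard even to approximate. With a random teacher, a rule that never looks ahead is within a constant factor of optimal. Lemma 6 explains the difference. A counter-example that only the competitor sees lies where the two queries disagree, and the learner can sample that region without the teacher's help.

The clocks in Section 4.3 are continuous versions of the time the teacher spends searching for each mistake. If the learner saw them, its posterior would be a simple reweighting of the prior. The last example shows that ignoring them can raise the learning time from a constant to $\Omega(|H|)$. Lemma 15 shows that polynomially many guesses of them suffice, however large the class is.

## 7. Conclusion and Future Work

Posterior sampling learns from random counter-examples within a factor $5.5$ of the optimum on every instance. It can be simulated in polynomial time from a weighted sampler, and it extends to worst-case targets when the class is listed explicitly.

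Three questions remain. The best factor for a proper learner lies between $2$ and $5.43$, and we do not know its value. The polynomial in Theorem 17 has a large degree, which we have not tried to reduce. Finally, we do not know whether a weighted sampler suffices for instance optimality against worst-case targets.

## References

- N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. *STOC*, 2019.
- D. Angluin. Queries and concept learning. *Machine Learning*, 1988.
- D. Angluin and T. Dohrn. The power of random counterexamples. *ALT*, 2017.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- J. Bhatia. Simple and fast algorithms for interactive machine learning with random counter-examples. arXiv:1810.00506, 2018.
- M. Braverman, R. Livni, Y. Mansour, S. Moran and K. Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.
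- F. Caron and A. Doucet. Efficient Bayesian inference for generalized Bradley–Terry models. *Journal of Computational and Graphical Statistics*, 2012.
- H. Chase and J. Freitag. Bounds in query learning. *COLT*, 2020.
- H. Chase, J. Freitag and L. Reyzin. Applications of Littlestone dimension to query learning and to compression. *MFCS*, 2024.
- A. Daniely, S. Sabato, S. Ben-David and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 2015.
- W. Gilks and C. Berzuini. Following a moving target: Monte Carlo inference for dynamic Bayesian models. *Journal of the Royal Statistical Society B*, 2001.
- G. Głuch and R. Urbanke. Adversarial robustness: what fools you makes you stronger. arXiv:2102.05475, 2021.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 1993.
- D. Haussler, M. Kearns and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.
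- M. Jerrum, A. Sinclair and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 2004.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- P. Manurangsi. Improved inapproximability of VC dimension and Littlestone's dimension via (unbalanced) biclique. *ITCS*, 2023.
- D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 2018.
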